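\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\Yad}{Y_{\rm ad}}
\newcommand{\cU}{\mathcal U_{\rm ad}}
\newcommand{\cY}{\mathcal Y_{\rm ad}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\loc}{{\rm loc}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Time-local error bounds with sharp penalty and horizon dependence for reduced-order optimal control of exponentially stable switched systems}
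\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model reduction for linear-quadratic control of switched linear systems with convex input constraints and Moreau--Yosida-regularized output constraints. The error bound of Kartmann, Manucci, Unger, and Volkwein grows with both the penalty parameter and the horizon. We assume exponentially decaying impulse responses, bounded constraint sets and references, and a control weight bounded above and away from zero. Let $\eps$ be the exponentially weighted error of the reduced impulse response. For small $\eps$, penalties up to a large $\gamma$, and horizons up to $T\ge4$, the worst-case $L^2$ error of the control on a time window of unit length has the exact order $\min\{1,\eps\gamma\min\{T,\sqrt\gamma\}^{1/2}\}$. Under a uniform Slater margin, the exact order is $\eps(\gamma_\eps\min\{T,\sqrt{\gamma_\eps}\})^{1/2}$ with $\gamma_\eps=\min\{\gamma,1/\eps\}$. In that case the error is $O(\eps^{1/4})$ for all horizons and penalties, hard constraints included, and the exponent $1/4$ is optimal. For jump-free systems whose common Gramians satisfy strict Lyapunov inequalities, balanced truncation makes $\eps$ at most a multiple of the sum of the neglected singular values.
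\end{abstract}

\noindent\textbf{Key words.} Model reduction, output constraints, switched systems, error localization.

\noindent\textbf{MSC codes.} 49K40, 49N10, 93B11, 93C30

\section{Introduction}
Let a \emph{switched linear system} with finitely many modes be given by
\begin{equation}\label{eq:FOM}
\begin{aligned}
E_{\sigma(t)}\dot x(t)&=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),& x(0)&=0,\\
x(t^+)&=K_{\sigma(t^+),\sigma(t^-)}x(t^-),& y(t)&=C_{\sigma(t)}x(t).
\end{aligned}
\end{equation}
Here $x(t)\in\R^n$, $u(t)\in\R^m$, $y(t)\in\R^p$, each $E_j$ is invertible, and $K_{j,j}$ is the identity. The switching signal $\sigma$ is left-continuous and has finitely many jumps on bounded intervals. We call \eqref{eq:FOM} the \emph{full-order model} (FOM). A \emph{reduced-order model} (ROM) is a system of the same form with state dimension $r<n$.

Fix a finite horizon $T$, a weight $\lambda>0$, references $y_d,u_d\in L^2$, nonempty closed convex sets $\Uad\subseteq\R^m$ and $\Yad\subseteq\R^p$, and a penalty $\gamma\in(0,\infty]$. The \emph{full-order optimal control problem} (FOM-OCP) is to minimize
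\begin{equation}\label{eq:cost}
J_\gamma(y,u):=\int_0^T\Bigl(\tfrac12|y-y_d|^2+\tfrac\lambda2|u-u_d|^2+\tfrac\gamma2\dist(y,\Yad)^2\Bigr)dt
\end{equation}
subject to \eqref{eq:FOM} and $u\in\cU:=L^2(0,T;\Uad)$. For $\gamma=\infty$, the last term stands for the hard constraint $y(t)\in\Yad$. Replacing the FOM by the ROM gives the ROM-OCP. The two solutions $(y^\star,u^\star)$ and $(\tilde y^\star,\tilde u^\star)$ depend on the \emph{configuration}
\[
\mu:=(\sigma,y_d,u_d,\Uad,\Yad,\lambda,\gamma,T).
\]

Kartmann, Manucci, Unger, and Volkwein bound the $L^2(0,T)$ distance between these solutions for finite $\gamma$ \cite[Thm.~2.4]{KMUV}. For balanced truncation (BT) with $L^2$ error bound $c_r$, bounded data, $\gamma\le\bar\gamma$, and $T\le\bar T$, they deduce the uniform bound $Cc_r$ \cite[Cor.~3.7]{KMUV}. The constant in their proof has order $\bar\gamma\sqrt{\bar T}$.

This leaves two questions. First, the penalty must be large to enforce the constraint, and the bound is lost as $\gamma\to\infty$. Second, a receding-horizon controller applies only an initial piece of $\tilde u^\star$, and a bound in $L^2(0,T)$ allows the error of the whole horizon to concentrate on that piece. We show that for exponentially stable systems this concentration can occur, but only up to horizons of order $\sqrt\gamma$. We also determine what remains of the rate as $\gamma\to\infty$.

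\subsection{Literature review}
The estimates of \cite{KMUV} develop the certified predictive control scheme of \cite{KMUVmpc} and use the piecewise balanced reduction of \cite{MU}. The $L^2$ error bound for BT of switched systems with common Gramians is due to Petreczky, Wisniewski, and Leth \cite[Thm.~6]{PWL}. We use the storage function familiar from such proofs; see Sandberg and Rantzer \cite{SR}.

On a fixed domain, a Slater point is a standard tool for bounding multipliers and obtaining square-root error estimates under state constraints; see Meyer \cite{Mey}. Hinterm\"uller and Hinze \cite{HH} analyze the interplay of finite element discretization and Moreau--Yosida regularization. For bounded horizons, our rate $\eps^{1/2}$ is of this classical type.

Locality in time is usually derived from exponential decay of sensitivity. Gr\"une, Schaller, and Schiela \cite{GSS} prove such decay for linear-quadratic problems without inequality constraints by scaling the optimality system with exponential weights. We borrow this device, which is akin to the Combes--Thomas argument \cite{CT}. Xu and Anitescu \cite{XA} treat control bounds in discrete time. Shin, Anitescu, and Zavala \cite{SAZ} allow general constraints under uniform second-order and linear-independence conditions. We make no independence, controllability, or relative-degree assumption. To our knowledge, the resulting exponents in $\gamma$ and $\eps$ for unbounded horizons are new.

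\subsection{Outline and main contributions}
First, Section~\ref{sec:apost} proves an a posteriori estimate that is localized in time (Theorem~\ref{thm:apost}). For the constant weight it is exactly \cite[Thm.~2.4]{KMUV}. A second form does not contain $\gamma$, but requires a bound for the multiplier mass per unit time. For bounded data and decaying impulse responses, Proposition~\ref{prop:mass} derives such a bound from a Slater margin.

Second, Section~\ref{sec:uniform} contains the main result, Theorem~\ref{thm:main}. Assume bounded data, an exponentially decaying impulse response, and a small exponentially weighted model error $\eps$. Then the control error on any window of unit length obeys the following bounds, up to constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & fixed bound on the horizon & all horizons\\\hline
no constraint qualification & $\min\{1,\bar\gamma\eps\}$ & $\min\{1,\bar\gamma^{5/4}\eps\}$\\
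uniform Slater margin & $\min\{\bar\gamma^{1/2}\eps,\eps^{1/2}\}$ & $\min\{\bar\gamma^{3/4}\eps,\eps^{1/4}\}$
\end{tabular}
\end{center}
For BT of jump-free systems with strict Lyapunov inequalities, $\eps$ can be replaced by $c_r$, uniformly over all switching signals (Corollary~\ref{cor:BT}).

Third, Section~\ref{sec:sharp} proves matching lower bounds for all four entries and for the intermediate horizons. The examples are balanced truncations of single-mode systems with at most four states. Sharpness refers to the dependence of the control error on $\eps$, $\bar\gamma$, and $\bar T$. We do not optimize the dependence on $\lambda$ or on the Slater margin.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean and spectral norms and for the length of an interval. Further, $\|\cdot\|$ is the $L^2(0,T)$ norm, and $\|f\|_\rho^2:=\int_0^T\rho|f|^2dt$. Let $Z$ be the space of continuous $\R^p$-valued functions on the disjoint union of the closed switching intervals, and let $\cY$ consist of those with values in $\Yad$. The elements $w\in Z^*$ are vector measures, and we identify functions with densities. With $|w|$ the total variation measure, put
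\[
\|w\|_\loc:=\sup\{|w|(I)\mid I\subseteq[0,T]\text{ an interval with }|I|\le1\}.
\]
The input-output map $S\colon L^2\to Z$ of \eqref{eq:FOM} and its adjoint are
\[
(Su)(t)=\int_0^tg(t,s)u(s)\,ds,\qquad (S^*w)(s)=\int_{t>s}g(t,s)^\top dw(t),
\]
where $g$ is the impulse response. A tilde marks the corresponding objects of the ROM. We call $u_s\in\cU$ a \emph{Slater control with margin $\delta>0$} for $S$ if $Su_s+\zeta\in\cY$ whenever $\zeta\in Z$ and $\|\zeta\|_\infty\le\delta$.

\section{Time-localized error estimates for the optimal control and output}\label{sec:apost}
In this section the configuration is fixed and the ROM is arbitrary. State jumps are allowed in both models.

\begin{assumption}\label{ass:decay}
There is $\Gamma>0$ with $|g(t,s)|\le\Gamma\E^{-(t-s)}$ for $0\le s<t\le T$.
\end{assumption}

For a single configuration this always holds with some $\Gamma$. It becomes a stability assumption when $\Gamma$ has to be independent of $T$ and $\sigma$. The decay rate $1$ only fixes the unit of time. Indeed, for a rate $\alpha>0$, the change of variable $t\mapsto\alpha t$ divides $g$ by $\alpha$, multiplies \eqref{eq:cost} by $\alpha$, and leaves $\lambda$ and $\gamma$ unchanged.

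\begin{proposition}[Optimality system]\label{prop:opt}
Let $\gamma<\infty$, or let $S$ have a Slater control. Then the FOM-OCP has a unique solution, and there is $\xi^\star\in Z^*$ such that $w^\star:=y^\star-y_d+\xi^\star$ satisfies
\begin{equation}\label{eq:VI}
\langle\lambda(u^\star-u_d)+S^*w^\star,v-u^\star\rangle\ge0\qquad\text{for all }v\in\cU.
\end{equation}
For $\gamma<\infty$, we have $\xi^\star=\gamma(y^\star-Py^\star)$, where $P$ is the pointwise projection onto $\Yad$. For $\gamma=\infty$, we have $\langle\xi^\star,z-y^\star\rangle\le0$ for all $z\in\cY$. The same statement holds for the ROM-OCP with $\tilde S$ in place of $S$.
\end{proposition}
\begin{proof}
For finite $\gamma$, see \cite[Props.~2.1 and 2.2]{KMUV}. For $\gamma=\infty$, a continuous strongly convex functional is minimized over a nonempty closed convex set, so there is a unique solution. The indicator function of $\cY$ is finite and continuous at $Su_s\in Z$. Hence the sum and chain rules for subdifferentials \cite[Ch.~I, Props.~5.6 and 5.7]{ET} apply and yield $\xi^\star$.
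\end{proof}

For the rest of the section, we assume that Proposition~\ref{prop:opt} applies to each problem under consideration. Since the constraints act pointwise, the optimality conditions can be multiplied by a weight.

\begin{proposition}[Weighted optimality conditions]\label{prop:weighted}
Let $\rho\colon[0,T]\to[0,1]$ be continuous, $v\in\cU$, and $z\in\cY$. Then
\begin{align}
\langle\lambda(u^\star-u_d)+S^*w^\star,\rho(v-u^\star)\rangle&\ge0,\label{eq:P1}\\
\langle\xi^\star,\rho(z-y^\star)\rangle&\le0,\label{eq:P2}
\end{align}
and likewise for the ROM-OCP. Moreover,
\begin{equation}\label{eq:P3}
\langle\xi^\star-\tilde\xi^\star,\rho(y^\star-\tilde y^\star)\rangle\ge\tfrac1\gamma\|\xi^\star-\tilde\xi^\star\|_\rho^2 .
\end{equation}
Here and below, terms with the factor $1/\gamma$ are read as zero if $\gamma=\infty$.
\end{proposition}
\begin{proof}
Testing \eqref{eq:VI} with $u^\star+\rho(v-u^\star)\in\cU$ gives \eqref{eq:P1}. For finite $\gamma$, \eqref{eq:P2} and \eqref{eq:P3} hold pointwise, by the characterization of $P$ and the firm nonexpansiveness of $\mathrm{id}-P$. For $\gamma=\infty$, \eqref{eq:P2} follows from $y^\star+\rho(z-y^\star)\in\cY$. Adding \eqref{eq:P2} with $z=\tilde y^\star$ to its reduced version with $z=y^\star$ gives \eqref{eq:P3}.
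\end{proof}

Given an interval $I\subseteq[0,T]$ and $0\le\kappa\le\frac12$, we use the weight and the commutator
\begin{equation}\label{eq:weight}
\rho(t):=\E^{-\kappa\dist(t,I)},\qquad \cC h:=S(\rho h)-\rho Sh .
\end{equation}

\begin{lemma}[Commutator bounds]\label{lem:comm}
Under Assumption~\ref{ass:decay},
\begin{align}
|(\cC h)(t)|&\le2\Gamma\kappa\rho(t)\|h\|_\infty&&(h\in L^\infty),\label{eq:C1}\\
|\langle w,\cC h\rangle|&\le2\Gamma\kappa\|w\|_\rho\|h\|_\rho&&(w,h\in L^2),\label{eq:C2}\\
|\langle w,\cC h\rangle|&\le6\Gamma\kappa\|w\|_\loc\int_0^T\rho|h|\,dt&&(w\in Z^*,\ h\in L^2).\label{eq:C3}
\end{align}
\end{lemma}
\begin{proof}
The kernel of $\cC$ is $g(t,s)(\rho(s)-\rho(t))$. Since $\log\rho$ is $\kappa$-Lipschitz, its norm is at most
\[
\Gamma\min\{\rho(s),\rho(t)\}\,\psi(t-s),\qquad\psi(\tau):=\E^{-\tau}(\E^{\kappa\tau}-1).
\]
We have $\int_0^\infty\psi=\kappa/(1-\kappa)\le2\kappa$. Bounding the minimum by $\rho(t)$ gives \eqref{eq:C1}. Bounding it by $\sqrt{\rho(s)\rho(t)}$ and using Young's convolution inequality gives \eqref{eq:C2}. By convexity, $\E^{\kappa\tau}-1\le2\kappa(\E^{\tau/2}-1)$, and so
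\[
\int_{t>s}\psi(t-s)\,d|w|(t)\le2\kappa\|w\|_\loc\sum_{i\ge0}\E^{-i/2}\le6\kappa\|w\|_\loc .
\]
Bounding the minimum by $\rho(s)$ now gives \eqref{eq:C3}.
\end{proof}

As in \cite{KMUV}, the estimator uses the forward and adjoint output errors
\[
a:=(S-\tilde S)\tilde u^\star,\qquad b:=(S-\tilde S)^*\tilde w^\star .
\]

\begin{theorem}[Localized a posteriori error estimate]\label{thm:apost}
Let Assumption~\ref{ass:decay} hold, let $\rho$ be as in \eqref{eq:weight}, and define
\[
e_\rho:=\Bigl(\|y^\star-\tilde y^\star\|_\rho^2+\lambda\|u^\star-\tilde u^\star\|_\rho^2+\tfrac1\gamma\|\xi^\star-\tilde\xi^\star\|_\rho^2\Bigr)^{1/2}.
\]
\begin{enumerate}
\item[\textup{(a)}] If $\gamma<\infty$ and $\theta:=\Gamma\kappa\sqrt{(1+\gamma)/\lambda}<1$, then
\begin{equation}\label{eq:apostA}
e_\rho\le\frac1{1-\theta}\Bigl(\tfrac1\lambda\|b\|_\rho^2+(1+\gamma)\|a\|_\rho^2\Bigr)^{1/2}.
\end{equation}
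\item[\textup{(b)}] For every $\gamma\in(0,\infty]$ and $M\ge\|w^\star-\tilde w^\star\|_\loc$,
\begin{equation}\label{eq:apostB}
e_\rho^2\le\tfrac1\lambda\bigl\||b|+6\Gamma\kappa M\bigr\|_\rho^2+2M\sum_{i=0}^{\lceil T\rceil-1}\ \sup_{[i,i+1]\cap[0,T]}\rho|a| .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $h:=u^\star-\tilde u^\star$ and $\omega:=w^\star-\tilde w^\star$. Add \eqref{eq:P1} with $v=\tilde u^\star$ to its reduced version with $v=u^\star$. Since $S^*w^\star-\tilde S^*\tilde w^\star=S^*\omega+b$, this gives
\[
\lambda\|h\|_\rho^2\le-\langle\omega,S(\rho h)\rangle-\langle b,\rho h\rangle .
\]
Now $S(\rho h)=\rho(y^\star-\tilde y^\star)-\rho a+\cC h$ and $\omega=(y^\star-\tilde y^\star)+(\xi^\star-\tilde\xi^\star)$. Therefore \eqref{eq:P3} yields
\begin{equation}\label{eq:basic}
e_\rho^2\le\langle\omega,\rho a\rangle-\langle b,\rho h\rangle-\langle\omega,\cC h\rangle .
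\end{equation}

For (a), write $e_\rho^2=X^2+Y^2$ with $Y:=\sqrt\lambda\|h\|_\rho$ and $X\ge0$. The Cauchy--Schwarz inequality gives $\|\omega\|_\rho\le\sqrt{1+\gamma}\,X$. By \eqref{eq:C2}, the last term in \eqref{eq:basic} is at most $2\theta XY\le\theta e_\rho^2$. The other two terms sum to at most
\[
\sqrt{1+\gamma}\,\|a\|_\rho X+\lambda^{-1/2}\|b\|_\rho Y\le e_\rho\bigl((1+\gamma)\|a\|_\rho^2+\tfrac1\lambda\|b\|_\rho^2\bigr)^{1/2}.
\]
This proves \eqref{eq:apostA}.

For (b), the first term in \eqref{eq:basic} is at most $M$ times the sum in \eqref{eq:apostB}. By \eqref{eq:C3}, the other two terms sum to at most
\[
\int_0^T\rho\,(|b|+6\Gamma\kappa M)|h|\,dt\le\tfrac1{2\lambda}\bigl\||b|+6\Gamma\kappa M\bigr\|_\rho^2+\tfrac12e_\rho^2 .
\]
Absorbing the last term proves \eqref{eq:apostB}.
\end{proof}

The usual Slater argument bounds the total mass of the multiplier by a multiple of $T$. For \eqref{eq:apostB} we need to know that this mass cannot accumulate in one place.

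\begin{proposition}[Multiplier mass per unit time]\label{prop:mass}
Let Assumption~\ref{ass:decay} hold, and let $S$ have a Slater control with margin $\delta$. Suppose that the elements of $\Uad$ and the values of $u_d$ and $y_d$ have norm at most $R>0$. With $\kappa_0:=\min\{\frac12,\frac{\delta}{8\Gamma R}\}$, we have
\[
\|w^\star\|_\loc\le(\Gamma+1)R+\frac{24R^2(\lambda+\Gamma+\Gamma^2)}{\delta\kappa_0}
\]
for every $T$ and every $\gamma\in(0,\infty]$.
\end{proposition}
\begin{proof}
Let $|I|\le1$, and take $\kappa=\kappa_0$ in \eqref{eq:weight}. The function $h:=u_s-u^\star$ satisfies $\|h\|_\infty\le2R$ and $\|Sh\|_\infty\le2\Gamma R$. By \eqref{eq:C1},
\[
S(\rho h)=\rho\,(Su_s+q-y^\star),\qquad q\in Z,\quad\|q\|_\infty\le4\Gamma R\kappa_0\le\min\{\delta/2,2\Gamma R\}.
\]
In particular, $|S(\rho h)|\le4\Gamma R\rho$. If $\zeta\in Z$ and $\|\zeta\|_\infty\le\delta/2$, then $Su_s+q+\zeta\in\cY$, so \eqref{eq:P2} gives $\langle\xi^\star,\rho\zeta\rangle\le-\langle\xi^\star,S(\rho h)\rangle$. Take the supremum over $\zeta$ and apply \eqref{eq:P1} with $v=u_s$. Since $|y^\star-y_d|\le(\Gamma+1)R$, we obtain
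\[
\frac\delta2\int\rho\,d|\xi^\star|\le\langle y^\star-y_d,S(\rho h)\rangle+\lambda\langle u^\star-u_d,\rho h\rangle\le4R^2(\lambda+\Gamma+\Gamma^2)\int_0^T\rho\,dt .
\]
The claim follows because $\rho=1$ on $I$ and $\int_0^T\rho\le1+2/\kappa_0\le3/\kappa_0$.
\end{proof}

\section{Uniform approximation of the solution operator}\label{sec:uniform}
Fix $R>0$ and $0<\lambda_{\min}\le\lambda_{\max}$. For $\bar\gamma,\bar T\in[1,\infty]$, let $\cM(\bar\gamma,\bar T)$ be the set of configurations with
\[
\gamma\le\bar\gamma,\qquad T\le\bar T,\qquad\lambda\in[\lambda_{\min},\lambda_{\max}],
\]
for which $\Uad$, $\Yad$, and the values of $u_d$ and $y_d$ lie in the closed balls of radius $R$ about the origin. Thus $\bar T=\infty$ admits all finite horizons. Every parameter set of \cite[Cor.~3.7]{KMUV} is contained in such a set with finite $\bar\gamma$ and $\bar T$.

Let $\cM_\delta(\bar\gamma,\bar T)$ be the subset on which $S$ has a Slater control with margin $\delta$. Since $x(0)=0$, this excludes output constraints that are active at the initial time.

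\subsection{General reduced models}
\begin{assumption}\label{ass:error}
There is $\eps\in(0,\frac14]$ with $|g(t,s)-\tilde g(t,s)|\le\eps\E^{-(t-s)}$ for $0\le s<t\le T$.
\end{assumption}

Let $e_I$ denote the error $e_\rho$ with $\rho$ replaced by the indicator function of $I$. Define the effective horizon and the effective penalty by
\[
H(\gamma):=\min\{\bar T,\sqrt\gamma\},\qquad\gamma_\eps:=\min\{\bar\gamma,1/\eps\}.
\]

\begin{theorem}[Uniform approximation on time windows]\label{thm:main}
Let $\mu\in\cM(\bar\gamma,\bar T)$, let Assumptions~\ref{ass:decay} and~\ref{ass:error} hold, and let $I\subseteq[0,T]$ be an interval.
\begin{enumerate}
\item[\textup{(i)}] If $\bar\gamma<\infty$, then
\begin{equation}\label{eq:mainA}
e_I\le C\eps\bar\gamma\,\bigl(|I|+H(\bar\gamma)\bigr)^{1/2}.
\end{equation}
\item[\textup{(ii)}] If $\mu\in\cM_\delta(\bar\gamma,\bar T)$ and $2R\eps\le\delta$, then both problems are uniquely solvable, also for $\gamma=\infty$, and
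\begin{equation}\label{eq:mainB}
e_I\le C\eps\sqrt{\gamma_\eps}\,\bigl(|I|+H(\gamma_\eps)\bigr)^{1/2}.
\end{equation}
\item[\textup{(iii)}] In either case, let $\mathcal B$ be the right-hand side for $|I|=1$. Then $\|y^\star-\tilde y^\star\|_\infty\le C\mathcal B$. For finite $\gamma$, also $\|u^\star-\tilde u^\star\|_\infty\le C\sqrt{1+\gamma}\,\mathcal B$.
\end{enumerate}
The constants depend only on $\Gamma$, $R$, $\lambda_{\min}$, $\lambda_{\max}$, and, in the Slater case, $\delta$.
\end{theorem}
\begin{proof}
Assumption~\ref{ass:error} gives
\begin{equation}\label{eq:ab}
\begin{aligned}
|a(t)|&\le\eps\int_0^t\E^{-(t-s)}|\tilde u^\star(s)|\,ds\le\eps R,\\
|b(s)|&\le\eps\int_{t>s}\E^{-(t-s)}d|\tilde w^\star|(t)\le2\eps\|\tilde w^\star\|_\loc .
\end{aligned}
\end{equation}
The ROM satisfies Assumption~\ref{ass:decay} with $\Gamma+1$. For the weight \eqref{eq:weight} with $\kappa>0$, we have $e_I\le e_\rho$ and
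\begin{equation}\label{eq:sum}
\int_0^T\rho\,dt\le\sum_{i=0}^{\lceil T\rceil-1}\sup_{[i,i+1]}\rho
\le\min\Bigl\{\lceil T\rceil,\ \E^\kappa\int_\R\rho\,dt\Bigr\}
\le4\bigl(|I|+\min\{\bar T,1/\kappa\}\bigr).
\end{equation}

Suppose first that $\bar\gamma<\infty$, and choose $\kappa:=\min\{\frac12,\frac1{2\Gamma}\sqrt{\lambda/(2\bar\gamma)}\}$. Then $\theta\le\frac12$ and $1/\kappa\le C\sqrt{\bar\gamma}$. Hence \eqref{eq:apostA}, \eqref{eq:ab}, and \eqref{eq:sum} imply
\begin{equation}\label{eq:finite}
e_I^2\le C\eps^2\bigl(\|\tilde w^\star\|_\loc^2+\bar\gamma\bigr)\bigl(|I|+H(\bar\gamma)\bigr).
\end{equation}
Since $|\tilde y^\star|\le(\Gamma+1)R$, we have $|\tilde w^\star|\le(1+\gamma)(\Gamma+2)R$ pointwise. This proves (i).

In (ii), we have $\|(S-\tilde S)u_s\|_\infty\le\eps R\le\delta/2$, so $u_s$ is a Slater control for $\tilde S$ with margin $\delta/2$. Propositions~\ref{prop:opt} and~\ref{prop:mass} apply to both problems and give
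\begin{equation}\label{eq:massboth}
\|w^\star\|_\loc+\|\tilde w^\star\|_\loc\le C .
\end{equation}
If $\bar\gamma\le1/\eps$, then \eqref{eq:finite} proves \eqref{eq:mainB}. Otherwise $\gamma_\eps=1/\eps$, and we use \eqref{eq:apostB} with $\kappa:=\sqrt\eps\le\frac12$. Together with \eqref{eq:ab}, \eqref{eq:sum}, and \eqref{eq:massboth}, it gives
\[
e_I^2\le C\bigl((\eps+\kappa)^2+\eps\bigr)\bigl(|I|+\min\{\bar T,1/\kappa\}\bigr)\le C\eps\bigl(|I|+H(1/\eps)\bigr).
\]
This is again \eqref{eq:mainB}.

For (iii), note that \eqref{eq:ab} gives $\|a\|_\infty+\|b\|_\infty\le C\mathcal B$ in both cases. Split the integral in $y^\star-\tilde y^\star=S(u^\star-\tilde u^\star)+a$ into unit intervals to obtain
\[
\|y^\star-\tilde y^\star\|_\infty\le2\Gamma\sup_{|I|\le1}\|u^\star-\tilde u^\star\|_{L^2(I)}+\|a\|_\infty\le C\mathcal B .
\]
By \eqref{eq:VI}, $u^\star$ is the pointwise projection of $u_d-S^*w^\star/\lambda$ onto $\Uad$, and likewise for $\tilde u^\star$. Hence
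\[
\lambda\|u^\star-\tilde u^\star\|_\infty\le2\Gamma\|w^\star-\tilde w^\star\|_\loc+\|b\|_\infty .
\]
For finite $\gamma$, the Cauchy--Schwarz inequality gives $\|w^\star-\tilde w^\star\|_\loc\le\sqrt{1+\gamma}\sup_{|I|\le1}e_I$, which completes the proof.
\end{proof}

For $I=[0,T]$, \eqref{eq:mainA} has the order $\eps\bar\gamma\sqrt{\bar T}$ of \cite[Cor.~3.7]{KMUV}. On a unit window, it replaces $\bar T$ by $\min\{\bar T,\sqrt{\bar\gamma}\}$ without any constraint qualification.

\begin{remark}[Online efficiency]
The middle terms in \eqref{eq:ab} are scalar filters applied to the reduced solution. Once $\Gamma$, $\eps$, and, for (b), $\delta$ are known, Theorem~\ref{thm:apost} and Proposition~\ref{prop:mass} thus give explicit certificates whose evaluation cost does not depend on $n$.
\end{remark}

\subsection{Application to balanced truncation}
Assume now that all transitions $K_{i,j}$ are the identity, and normalize each $E_j$ to the identity. Suppose that, in balanced coordinates, a matrix $\Sigma=\diag(\varsigma_1,\dots,\varsigma_n)$ with $\varsigma_1\ge\dots\ge\varsigma_n>0$ satisfies
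\begin{equation}\label{eq:LMI}
A_j\Sigma+\Sigma A_j^\top+B_jB_j^\top\prec0,\qquad A_j^\top\Sigma+\Sigma A_j+C_j^\top C_j\prec0
\end{equation}
for every mode $j$. BT retains the first $r$ coordinates, and its $L^2$ error bound is $c_r:=2\sum_{l>r}\varsigma_l$. This is the setting of \cite[(3.6)]{KMUV}, except that we require the inequalities to be strict. By strictness, there is $\alpha>0$ with
\begin{equation}\label{eq:alpha}
A_j\Sigma+\Sigma A_j^\top\preceq-2\alpha\Sigma,\qquad A_j^\top\Sigma+\Sigma A_j\preceq-2\alpha\Sigma\qquad\text{for all }j.
\end{equation}
Let $\beta>0$ be an upper bound for $\max_{i,j}|C_i\Sigma^{-1/2}|\,|\Sigma^{-1/2}B_j|$.

\begin{proposition}[Impulse response error of BT]\label{prop:BT}
For every switching signal and all $s<t$,
\[
|g(t,s)-\tilde g(t,s)|\le\beta c_r\E^{-\alpha(t-s)},\qquad|g(t,s)|\le2\beta\tr(\Sigma)\E^{-\alpha(t-s)} .
\]
\end{proposition}
\begin{proof}
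Fix $s$ and a unit vector $v$. For $0\le l\le n$, let $x^{(l)}$ be the free motion of the truncation of order $l$ that starts at time $s$ from the first $l$ entries of $B_{\sigma(s)}v$. We pad vectors with zeros where needed, so $x^{(0)}=0$.

For $l\ge1$, regard $x:=x^{(l)}$ and $z:=x^{(l-1)}$ as vectors in $\R^l$. Let $A$ and $D$ be the leading $l\times l$ blocks of $A_{\sigma(t)}$ and $\Sigma$. They inherit \eqref{eq:alpha} because $\Sigma$ is diagonal. With $\mathbf e_l$ the last unit vector and $\nu:=\mathbf e_l^\top Az$, we have $\dot x=Ax$, $\dot z=Az-\nu\mathbf e_l$, and $z_l=0$. Consider the standard storage function
\[
W:=(x-z)^\top D(x-z)+\varsigma_l^2(x+z)^\top D^{-1}(x+z).
\]
The terms of $\dot W$ that contain $\nu$ are $2\nu\varsigma_lx_l$ and $-2\nu\varsigma_lx_l$, and they cancel. Thus \eqref{eq:alpha} gives $\dot W\le-2\alpha W$. At time $s$, the vectors $x$ and $z$ agree in their first $l-1$ entries, so $W(s)\le4\varsigma_l^2x(s)^\top D^{-1}x(s)$. Consequently,
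\[
\bigl|\Sigma^{1/2}(x^{(l)}-x^{(l-1)})(t)\bigr|\le2\varsigma_l\E^{-\alpha(t-s)}|\Sigma^{-1/2}B_{\sigma(s)}| .
\]
Summing over $l>r$ and applying $C_{\sigma(t)}\Sigma^{-1/2}$ proves the first bound. The second is the case $r=0$.
\end{proof}

\begin{corollary}[BT bounds for all horizons]\label{cor:BT}
In the setting of this subsection, let $r<n$ and $\beta c_r\le\alpha/4$, and put
\[
\operatorname{err}(\mu):=\sup_{|I|\le1}\|u^\star-\tilde u^\star\|_{L^2(I)}+\|y^\star-\tilde y^\star\|_\infty .
\]
For $1\le\bar\gamma<\infty$, we have
\[
\sup_{\mu\in\cM(\bar\gamma,\infty)}\operatorname{err}(\mu)\le C\bar\gamma^{5/4}c_r .
\]
If also $2R\beta c_r\le\alpha\delta$, then for $1\le\bar\gamma\le\infty$,
\[
\sup_{\mu\in\cM_\delta(\bar\gamma,\infty)}\operatorname{err}(\mu)\le C\min\bigl\{\bar\gamma^{3/4}c_r,\ c_r^{1/4}\bigr\}.
\]
The suprema range over arbitrary switching signals. The constants depend only on $\alpha$, $\beta$, an upper bound for $\tr\Sigma$, $R$, $\lambda_{\min}$, $\lambda_{\max}$, and, in the second bound, $\delta$.
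\end{corollary}
\begin{proof}
After the change of variable $t\mapsto\alpha t$, Proposition~\ref{prop:BT} gives Assumptions~\ref{ass:decay} and~\ref{ass:error} with $\Gamma=2\beta\tr(\Sigma)/\alpha$ and $\eps=\beta c_r/\alpha$. Apply Theorem~\ref{thm:main} with $\bar T=\infty$ to intervals of length at most $\alpha$, and use $\eps\gamma_\eps^{3/4}=\min\{\bar\gamma^{3/4}\eps,\eps^{1/4}\}$.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}
On a unit window, the control error never exceeds $2R$. Up to this trivial cap, both bounds of Theorem~\ref{thm:main} are attained on the first window of the horizon.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $\Gamma=3$, $R=4$, and $\lambda_{\min}=\lambda_{\max}=\delta=1$. There are absolute constants $c,\eps_0,\gamma_0>0$ such that the following holds for all $\eps\in(0,\eps_0]$, $\bar\gamma\in[\gamma_0,\infty]$, and $\bar T\in[4,\infty]$.
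\begin{enumerate}
\item[\textup{(i)}] If $\bar\gamma<\infty$, there are a FOM, a ROM, and $\mu\in\cM(\bar\gamma,\bar T)$ with
\[
\|u^\star-\tilde u^\star\|_{L^2(0,1)}\ge c\min\bigl\{1,\ \eps\bar\gamma H(\bar\gamma)^{1/2}\bigr\}.
\]
\item[\textup{(ii)}] There are a FOM, a ROM, and $\mu\in\cM_\delta(\bar\gamma,\bar T)$ with $\gamma=\bar\gamma$ and
\[
\|u^\star-\tilde u^\star\|_{L^2(0,1)}\ge c\,\eps\sqrt{\gamma_\eps}\,H(\gamma_\eps)^{1/2}.
\]
\end{enumerate}
In both cases the models have a single mode and satisfy Assumptions~\ref{ass:decay} and~\ref{ass:error}. The ROM is the balanced truncation of order $r=2$ for a solution of \eqref{eq:LMI} with $\alpha=1$, $\beta=2$, $\tr\Sigma\le20$, and $10\eps\le c_r\le20\eps$.
\end{theorem}

\subsection{Common setting}
Let $*$ denote causal convolution, and put
\[
\chi(t):=\E^{-t},\qquad k(t):=\E^{-t}-\E^{-2t},\qquad k_0:=\min_{0\le\tau\le2}\int_\tau^{\tau+1}k\,dt>0 .
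\]
Then $0\le k\le\chi$, $|k'|\le\chi$, $\int_0^\infty k=\frac12$, $\int_0^\infty k'=0$, and $(k*v)'=k'*v$. A channel with impulse response $k'$ has zero static gain. An upper bound on its output restricts the slope of $k*v$, and this couples distant times although the system is stable.

Let $\vartheta\in(0,1)$ be an absolute constant, small enough for the finitely many requirements below. Set $\gamma_0:=16/\vartheta$ and $\eps_0:=\sqrt\vartheta/(2\gamma_0)$. In this section, $C$ and $C_1$ denote absolute constants that do not depend on $\vartheta$.

For part (i) we use, with $0<\eta\le1$,
\[
A=\diag(-1,-2,-1,-2),\quad
B=\begin{bmatrix}-1&-\eta\\2&0\\\sqrt\eps&0\\\sqrt\eps&0\end{bmatrix},\quad
C_{\rm out}=\begin{bmatrix}1&1&0&0\\0&0&\sqrt\eps&-\sqrt\eps\end{bmatrix},
\]
where $C_{\rm out}$ is the output matrix. For part (ii) we use
\[
A=\diag(-1,-2,-1),\quad
B=\begin{bmatrix}-1&1&1\\2&0&0\\0&\sqrt\eps&0\end{bmatrix},\quad
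C_{\rm out}=\begin{bmatrix}1&1&\sqrt\eps\end{bmatrix}.
\]
Take $\Sigma=5\diag(1,1,\eps,\eps)$ and $\Sigma=5\diag(1,1,\eps)$, respectively. The squared Frobenius norms of $\Sigma^{-1/2}B$ and $C_{\rm out}\Sigma^{-1/2}$ are at most $\frac85<2$, and $A$ is diagonal with entries at most $-1$. Hence \eqref{eq:LMI} and \eqref{eq:alpha} hold with the stated constants. The bounds on $g$ and $g-\tilde g$ can be read off from \eqref{eq:exA} and \eqref{eq:exB}.

\subsection{An example without a Slater control}
\begin{proof}[Proof of Theorem~\ref{thm:lower}\,\textup{(i)}]
For $\gamma\ge\gamma_0$, put $T:=\min\{\bar T,\sqrt{\vartheta\gamma}\}\ge4$ and $f:=\gamma\eps$. The quantity $f^2T$ is continuous and increasing in $\gamma$, and it is at most $\vartheta$ for $\gamma=\gamma_0$. Choose the largest $\gamma\in[\gamma_0,\bar\gamma]$ with $f^2T\le\vartheta$. Then $\gamma=\bar\gamma$ or $f^2T=\vartheta$, so
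\begin{equation}\label{eq:fT}
f\sqrt T\ge\sqrt\vartheta\min\{1,\eps\bar\gamma H(\bar\gamma)^{1/2}\}.
\end{equation}
With $\eta:=T^{-1/2}$, the two models are
\begin{equation}\label{eq:exA}
\tilde Su=(k'*u_1-\eta\,\chi*u_2,\ 0),\qquad Su=\tilde Su+(0,\ \eps\,k*u_1).
\end{equation}
Take $\Uad=[0,1]^2$, $\Yad=[-2,0]\times\{1\}$, $y_d=0$, and $u_d=(0,-\mathbf 1_{(1,T)})$. No admissible control violates the bound $-2$. The zero control minimizes each term of the reduced cost, so $\tilde u^\star=0$. For $u\in\cU$, $y=Su$, and $z:=k*u_1$, we have
\begin{equation}\label{eq:excessA}
\begin{aligned}
\mathcal E(u)&:=J_\gamma(y,u)-J_\gamma(0,0)\\
&\phantom{:}=\tfrac12\|u\|^2+\|u_2\|_{L^1(1,T)}+\tfrac12\|y\|^2+\tfrac\gamma2\|(y_1)_+\|^2+\tfrac{f\eps}2\|z\|^2-f\int_0^Tz\,dt .
\end{aligned}
\end{equation}

\emph{Step 1: a competitor.} Let $h_0:=k_0f/200$, $u_1:=h_0\mathbf 1_{(1,T)}$, and $u_2:=(\E h_0/\eta)\mathbf 1_{(0,1)}$. This control is admissible because $f\sqrt T\le1$. For $t\ge1$,
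\[
(k'*u_1)(t)=h_0k(t-1)\le\E h_0\E^{-t}\le\eta(\chi*u_2)(t),
\]
so $y_1\le0$ on $[0,T]$. Moreover, $z\ge k_0h_0$ on $[2,T]$, $\|u\|^2\le9h_0^2T$, $\|y\|\le3\|u\|$, and $f\eps\|z\|^2\le\|u\|^2$. Hence
\[
\mathcal E(u)\le50h_0^2T-\tfrac12k_0fh_0T=-k_1f^2T,\qquad k_1:=k_0^2/800 .
\]

\emph{Step 2: the optimal control.} Now let $u=u^\star$, so that $\mathcal E(u)\le-k_1f^2T$. All terms in \eqref{eq:excessA} except the last are nonnegative, which gives $\max z\ge k_1f$. It also gives
\[
\tfrac12\|u_1\|^2\le f\int_0^Tz\,dt\le\tfrac12f\sqrt T\|u_1\|,\qquad\text{hence}\qquad f\int_0^Tz\,dt\le\tfrac12f^2T .
\]
Therefore $\|u_2\|_{L^1(1,T)}\le f^2T$ and $\gamma\|(y_1)_+\|^2\le f^2T$. Integrating $z'=y_1+\eta\,\chi*u_2$ from $z(0)=0$, we obtain
\[
k_1f\le\max z\le\sqrt T\|(y_1)_+\|+\eta\|u_2\|_{L^1(0,T)}
\le f\Bigl(\frac T{\sqrt\gamma}+f\sqrt T\Bigr)+\eta\|u_2\|_{L^2(0,1)} .
\]
The bracket is at most $2\sqrt\vartheta\le k_1/2$ for small $\vartheta$. Thus $\|u_2\|_{L^2(0,1)}\ge\frac12k_1f\sqrt T$, and \eqref{eq:fT} completes the proof.
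\end{proof}

\subsection{An example with a Slater control}
\begin{proof}[Proof of Theorem~\ref{thm:lower}\,\textup{(ii)}]
Here
\begin{equation}\label{eq:exB}
\tilde Su=k'*u_1+\chi*(u_2+u_3),\qquad Su=\tilde Su+\eps\,\chi*u_2 .
\end{equation}
Take $\gamma=\bar\gamma$, $\Uad=[0,1]^3$, and $\Yad=[-4,1]$. No admissible control violates the bound $-4$, and $u_s=0$ has margin $1$. Since $\gamma_\eps\ge\gamma_0$, we may put
\[
T:=\min\{\bar T,\sqrt{\vartheta\gamma_\eps}\}\ge4,\qquad\ell:=\frac T{\vartheta\gamma_\eps}\le\frac1T\le\frac14,\qquad t_1:=\ln2 .
\]
Let $\bar u:=(0,1,\mathbf 1_{(0,t_1)})$ and $y_d:=\tilde S\bar u=\min\{2(1-\E^{-t}),1\}$. Define $F_1:=(t_1,T-2)$, $F_2:=(0,\ell)$, and $F_3:=\emptyset$. Set $u_{d,i}:=\bar u_i$ on $F_i$ and $u_{d,i}:=3\bar u_i-1$ elsewhere. If $u=\bar u+h\in\cU$, then
\[
\tfrac12\|u-u_d\|^2-\tfrac12\|\bar u-u_d\|^2=\tfrac12\|h\|^2+N(h),\qquad N(h):=\sum_{i=1}^3\|h_i\|_{L^1((0,T)\setminus F_i)} .
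\]
It follows that $\tilde u^\star=\bar u$. With $y=S(\bar u+h)$, the full-order cost exceeds the reduced optimal value by
\[
\mathcal E(h)=\tfrac12\|h\|^2+N(h)+\tfrac12\|y-y_d\|^2+\tfrac\gamma2\|(y-1)_+\|^2 .
\]
For $\gamma=\infty$, the last term is read as the constraint $y\le1$.

\emph{Step 1: a competitor.} Let $h_0:=\eps|F_1|/k_0$ and $m_0:=2h_0+2\E\eps\le C\eps T$. Define
\[
h_1(t):=\frac\eps{k_0}(T-2-t)\mathbf 1_{F_1}(t),\qquad h_2:=-\frac{m_0}\ell\mathbf 1_{F_2},\qquad h_3:=0 .
\]
We have $0\le h_1\le h_0\le m_0/\ell\le C\vartheta\eps\gamma_\eps\le C\vartheta$. So $\bar u+h$ is admissible for small $\vartheta$, and $N(h)=0$. Moreover, $0\le y-y_d-\tilde Sh\le\eps$.

We check that $y\le1$. On $[0,\ell]$, this follows from $\tilde Sh\le0$ and $y_d\le\frac12$. For $t\ge\ell$, we have $(\chi*h_2)(t)\le-m_0\E^{-t}$. The function $k'*h_1$ vanishes before $t_1$, and for $t\ge t_1$,
\[
(k'*h_1)(t)=h_0k(t-t_1)-\frac\eps{k_0}\int_{t_1}^{\min\{t,T-2\}}k(t-s)\,ds .
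\]
The first term is at most $2h_0\E^{-t}$. Therefore $\tilde Sh\le-2\E\eps\E^{-t}\le-\eps$ on $[\ell,t_1+1]$. For $t\ge t_1+1$, the lags $t-s$ in the integral cover an interval $[\tau,\tau+1]$ with $0\le\tau\le2$, because $|F_1|\ge1$. The integral is then at least $k_0$, and again $\tilde Sh\le-\eps$. Thus $y\le1$ throughout.

Using $\|y-y_d\|\le3\|h\|+\eps\sqrt T$ and $1\le T^2\le\vartheta\gamma_\eps$, we find
\begin{equation}\label{eq:excessB}
\mathcal E(h)\le C\bigl(h_0^2T+m_0^2/\ell+\eps^2T\bigr)\le C_1\vartheta\eps^2\gamma_\eps T .
\end{equation}

\emph{Step 2: the optimal control.} Now let $h=u^\star-\bar u$ and $y=y^\star$. Then $\mathcal E(h)$ is also bounded by the right-hand side of \eqref{eq:excessB}. Since $\eps\gamma_\eps\le1$ and $\gamma\ge\gamma_\eps$,
\begin{equation}\label{eq:small}
N(h)\le C_1\vartheta\eps T,\qquad\|(y-1)_+\|^2\le2C_1\vartheta\eps^2T .
\end{equation}
Define a test function $\phi$ that equals $1$ on $F_1$, equals $2$ on $T-2+[\ln\frac43,\ln4]$, and vanishes elsewhere. Direct integration gives
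\[
\int_0^2\phi(T-2+\tau)\E^{-j\tau}d\tau=\frac1j=\int_0^\infty\E^{-j\tau}d\tau\qquad(j=1,2).
\]
Since $k'$ is a linear combination of $\E^{-t}$ and $\E^{-2t}$, it follows that
\[
(S^*\phi)_1(s)=\int_s^T\phi(t)k'(t-s)\,dt=\int_0^\infty k'\,dt=0\qquad\text{for }s\in F_1 .
\]
Also $|S^*\phi|\le6$ and $\int\phi\ge|F_1|\ge T/4$. On the support of $\phi$, we have $y-1=\eps(1-\E^{-t})+Sh\ge\eps/2+Sh$. Multiplying by $\phi$ and integrating yields
\[
\frac{\eps T}8\le\langle\phi,(y-1)_+\rangle-\langle S^*\phi,h\rangle\le2\sqrt T\|(y-1)_+\|+6N(h)+6\|h_2\|_{L^1(0,\ell)} .
\]
By \eqref{eq:small}, the first two terms on the right sum to at most $\eps T/16$ if $\vartheta$ is small. Hence $\|h_2\|_{L^1(0,\ell)}\ge\eps T/96$, and
\[
\|h_2\|_{L^2(0,1)}^2\ge\frac{(\eps T/96)^2}\ell=\frac{\vartheta}{96^2}\,\eps^2\gamma_\eps T\ge\frac{\vartheta^{3/2}}{96^2}\,\eps^2\gamma_\eps H(\gamma_\eps).\qedhere
\]
\end{proof}

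\section{Conclusion}
For exponentially stable switched systems with bounded data, we determined the worst-case order of the reduction error in the optimal control on a unit time window, jointly in the model error, the penalty, and the horizon. At a fixed penalty, the linear rate of \cite{KMUV} holds pointwise in time, with a constant independent of the horizon. Without a constraint qualification, no rate can be uniform in the penalty. With a uniform Slater margin, the best exponent that is uniform in the penalty is $1/2$ on bounded horizons and $1/4$ over all horizons.

Theorems~\ref{thm:apost} and~\ref{thm:main} allow state jumps and arbitrary ROMs. We have verified Assumption~\ref{ass:error} in terms of singular values only for jump-free BT with strict Lyapunov inequalities. For the general piecewise balanced reduction of \cite{MU}, it must be checked separately.

\end{document}
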